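\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\vb}{\bm{v}}
\newcommand{\M}{\bm{M}}
\newcommand{\I}{\bm{I}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\event}{\mathcal{E}}
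\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof That Retraining with Hard Labels\\ Increases Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier fitted to noisy labels can become more accurate when it is fitted
again to its own hard predictions. The main result of Das et al.\ (2025) says that
this happens in a Gaussian mixture with a margin, for a range of sample sizes. We
give a short, self-contained proof. We sum over the possible sets of wrongly
predicted labels and apply the Cauchy--Schwarz inequality, which reduces the
retrained classifier to a single Gaussian vector. The proof also enlarges the
range. With the margin and the covariance scale fixed, and the flipping
probability $p$ close to $1/2$, order $d/(1-2p)^2$ samples suffice in dimension
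$d$, with no logarithmic factor and no upper limit. Finally, we show that the two
error bounds from which the result was originally derived are false as stated. We
prove stronger bounds under an added sample size condition, which is sharp up to a
constant factor.
\end{abstract}

\section{Introduction}
We consider \textbf{retraining} in its most basic form. A linear classifier
$\hth_0$ is fitted to $n$ samples in $\reals^d$ whose labels have been flipped
independently with probability $p<\frac12$. The same samples are then relabeled
with the \textbf{hard predictions} of $\hth_0$, and a second classifier $\hth_1$
is fitted to the new labels. The main result of \citet[Remark 4.10]{das} is that,
in a Gaussian mixture with a margin, $\hth_1$ is more accurate than $\hth_0$ when
$p$ is near $\frac12$ and
\[
\frac{d}{(1-2p)^2}\log\frac{d}{(1-2p)^2}\;\lesssim\; n\;\lesssim\;\frac{d^2}{(1-2p)^2}.
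\]

The difficulty is that every new label depends on every sample. \citet{das}
construct a dummy label for each sample, and estimate an exponential moment of a
squared sum to match the dummy labels with the predictions. They then compute
conditional means and sub-gaussian norms for the dummy-labeled samples in order to
apply a concentration inequality. Our proof has none of these steps. It uses the
fact that if the set of wrong labels were \emph{fixed in advance}, the noise in
$\hth_1$ would be exactly Gaussian, with the same law for every set.

\medskip\noindent We make three \textbf{contributions}.

\textbf{(a)} We give a short proof that \textbf{retraining improves accuracy}
(Theorem~\ref{thm:main}), and deduce the main result of \citet{das}
(Corollary~\ref{cor:das}). The dependence between labels and samples is handled by
one lemma, whose proof takes half a page (Lemma~\ref{lem:key}). The logarithm and
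the upper limit in the range above are not needed.

\textbf{(b)} In a few more lines, the same lemma gives \textbf{pointwise and
population error bounds} (Theorem~\ref{thm:bounds}). They imply Theorems 4.8 and
4.9 of \citet{das}, with the printed constants, once $n$ exceeds a large enough
multiple of the lower end of the range above.

\textbf{(c)} The condition on $n$ in (b) is absent from those two theorems, and
\textbf{without it they are false} (Theorem~\ref{thm:counter}). So the original
derivation of the main result has a gap, which (a) closes. The counterexample is
not used in (a) or (b).

\section{Related Work}
\textbf{Retraining with noisy labels.} The model and the question are those of
\citet{das}. From their paper we also take the decomposition of $\hth_0$ into
signal and noise, the event that its signal coefficient is at least $(1-2p)/2$,
and the use of Jensen's inequality to bound its error from below. We do not assume
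any of their results. \citet{jav} find the exact asymptotics of a modified
retraining iteration, which has memory corrections and Lipschitz label maps, when
$d/n$ converges to a positive constant. \citet{tak} study self-distillation in a
noisy Gaussian mixture by the replica method. Neither work proves the statement
considered here, and we know of no other proof of it.

\medskip\noindent\textbf{Lloyd's algorithm.} Passing from $\hth_0$ to $\hth_1$ is
one step of Lloyd's algorithm for a symmetric mixture of two components.
\citet[Lemma 7.1]{lu} deal with the reuse of samples in that algorithm by bounding
the sum of the noise vectors over every subset. We borrow the idea of summing over
a subset. Their goal is to bound the fraction of mislabeled training points,
whereas we have to compare two exponentially small test errors.

\medskip\noindent\textbf{Adaptive data analysis.} It is well known that a
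data-dependent choice can be treated as fixed, at a price that measures how much
the choice can vary. \citet{dwork} do this with a union bound over the possible
choices, and \citet{esp} do it with H\"older's inequality. Our Cauchy--Schwarz
step is an elementary instance of this principle. To compute the price we
condition on a linear function of Gaussian data, as is standard in the analysis of
message passing \citep{bay}. What we add is the application of these ideas to the
set of wrong predictions.

\section{Preliminaries}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean
norm. The symbol $\lesssim$ hides a constant factor. The sub-gaussian norm is
$\|u\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|u|^q)^{1/q}$. We set $\sign(0)=1$.

\medskip\noindent\textbf{Two standard inequalities.} The standard normal CDF
$\Phi$ satisfies
\begin{equation}\label{eq:Phi}
\tfrac13e^{-t^2}\le\Phi(-t)\le\tfrac12e^{-t^2/2}\qquad(t\ge0).
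\end{equation}
To see this, insert $t^2+s^2\le(t+s)^2\le2t^2+2s^2$ in
$\Phi(-t)=(2\pi)^{-1/2}\int_0^\infty e^{-(t+s)^2/2}\,ds$. The Paley--Zygmund
inequality says that $\prob(Q\ge\frac12\E Q)\ge(\E Q)^2/(4\E Q^2)$ whenever
$Q\ge0$ and $0<\E Q^2<\infty$.

\section{Retraining under Label Noise: Statements of the Results}
\textbf{Problem setting.} A sample with true label $y\in\{\pm1\}$ has features
\[
\x=y(1+u)\bmu+\bS^{1/2}\z\in\reals^d .
\]
Here $y,u,\z$ are independent, $u>0$, $\|u\|_{\psi_2}=1$, and
$\z\sim\mathcal N(\bm0,\I_d)$. The margin is $\gamma=\|\bmu\|>0$. The matrix $\bS$
is positive semidefinite of rank $d-1$, and $\bS\bmu=\bm0$. Its smallest and
largest nonzero eigenvalues are $\lmin$ and $\lmax$. We observe $n$ independent
pairs $(\x_i,\hy_i)$, where $\hy_i$ is $y_i$ flipped with probability $p<\frac12$,
independently of everything else. The two classifiers are
\[
\hth_0=\frac1n\sum_i\hy_i\x_i,\qquad
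\hth_1=\frac1n\sum_i\ty_i\x_i,\quad\text{where }\ty_i=\sign\ip{\x_i}{\hth_0}.
\]
The population error is $\err(\hth)=\prob(\sign\ip{\x}{\hth}\ne y)$, with the
probability taken over the training set and a fresh sample $(\x,y)$. The accuracy
is $1-\err(\hth)$. Throughout, we put
\[
\eps:=1-2p,\qquad
k:=\min\left\{\frac{n\eps^2\gamma^4}{\tr\bS^2},\
\frac{\sqrt n\,\eps\gamma^2}{\lmax}\right\}.
\]

\subsection{Initial Training}
\begin{theorem}[\textbf{Error before retraining}]\label{thm:init}
If $n\eps^2\ge1$, then $\err(\hth_0)\ge\frac1{36}e^{-73k}$.
\end{theorem}
Appendix~\ref{app:init} contains the proof.

\subsection{Retraining}
\begin{theorem}[\textbf{Retraining improves accuracy}]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that
$\eps\le\frac1{2500}$, that $k\ge C\log(2+\lmax/\gamma^2)$, and that
\begin{equation}\label{eq:side}
n\eps\gamma^2\ge4\lmax d,\qquad 2560\,\gamma^4\le\tr\bS^2 .
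\end{equation}
Then $\err(\hth_1)\le6e^{-80k}<\err(\hth_0)$.
\end{theorem}

\noindent\textbf{Proof idea.} Let $W$ be the set of wrongly predicted training
labels. If $W=S$, then the single number $\ip{\sum_{i\in S}y_i\x_i}{\hth_0}$ is
nonpositive. On a good event, one Gaussian tail bound shows that this has
probability at most $e^{-2L|S|}$, where $L$ is large. The square roots of these
probabilities add up to at most $(1+e^{-L})^n$. By Cauchy--Schwarz, every tail
bound for a Gaussian vector then carries over to the noise in $\hth_1$, at the
cost of this factor and a square root. The full proof is in
Appendix~\ref{app:main}.

\medskip
Substituting the range of \citet{das} into Theorem~\ref{thm:main} gives their main
result; see Appendix~\ref{app:das}.

\begin{corollary}[\textbf{The main result of Das et al.}]\label{cor:das}
Let $n,d\to\infty$ with $\lmax/\lmin$ bounded and
$p\in(\frac12-\frac1{5000},\frac12)$. Suppose that, for constants $C_1,C_2>0$,
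\[
C_1N\log N\le n\le C_2Nd,\qquad\text{where }N:=\frac{\lmin^2d}{\gamma^4(1-2p)^2}.
\]
Then $\hth_1$ is eventually strictly more accurate than $\hth_0$ in each of the
following cases.
\begin{itemize}
\item[(i)] The ratio $\gamma^2/\lmax$ is bounded above and away from zero. Here
$C_1$ and $C_2$ are arbitrary.
\item[(ii)] The margin varies in any way subject to $n\eps\gamma^2\ge4\lmax d$ and
$5120\gamma^4\le\lmin^2d$. Here $C_2$ is arbitrary, and $C_1$ is large enough in
terms of $C_2$ and the bound on $\lmax/\lmin$.
\end{itemize}
\end{corollary}

\noindent\textbf{The conditions in (ii).} Remark 4.10 of \citet{das} does not
display these two conditions, but the comparison on which it rests requires both.
That comparison is between the upper bound \eqref{eq:old2} below and a lower bound
on $\err(\hth_0)$ which is less than $\exp(-160n\eps^2\gamma^4/(\lmin^2d))$. The
first condition is a hypothesis of \eqref{eq:old2}. Also, the right side of
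\eqref{eq:old2} exceeds $e^{-n\eps^2/32}$, so the comparison can succeed only if
$5120\gamma^4<\lmin^2d$.

\medskip\noindent\textbf{Range of $n$.} If $\gamma,\lmin,\lmax$ are fixed, $d$ is
large and $\eps\le\frac1{2500}$, then Theorem~\ref{thm:main} applies to
\emph{every} $n\ge C'd/(1-2p)^2$, where $C'$ depends only on $\gamma^2/\lmax$.
This confirms the suggestion of \citet{das} that their upper limit on $n$ might
come only from the analysis.

\medskip
The same method controls the error at each individual test point, for every
$p<\frac12$.

\begin{theorem}[\textbf{Error after retraining}]\label{thm:bounds}
Suppose that $n\eps\gamma^2\ge4\lmax d$ and
\begin{equation}\label{eq:extra}
n\ge640\,\frac{\lmax^2d}{\eps^2\gamma^4}\,\log(8n).
\end{equation}
Then every fixed test point $(\x,y)$ with $y\ip{\x}{\bmu}>0$ satisfies
\begin{equation}\label{eq:new1}
\prob(\sign\ip{\x}{\hth_1}\ne y)\le
\exp\left(-\frac{n\ip{\x}{\bmu}^2}{16\|\bS^{1/2}\x\|^2}\right)
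+2e^{-n\eps^2/32}+2e^{-d/16},
\end{equation}
where the first term is zero if $\bS^{1/2}\x=\bm0$. Moreover,
\begin{equation}\label{eq:new2}
\err(\hth_1)\le\exp\left(-\frac{n\gamma^4}{26\lmax^2d}\right)
+2e^{-n\eps^2/32}+3e^{-d/16}.
\end{equation}
\end{theorem}
We prove this in Appendix~\ref{app:bounds}.

\subsection{Comparison with the Earlier Error Bounds}
Theorems 4.8 and 4.9 of \citet{das} assume only that $n\eps\gamma^2>4\lmax d$,
$nd>\gamma^4/\lmax^2$ and $d\ge7$. They assert, respectively, that
\begin{align}
\prob(\sign\ip{\x}{\hth_1}\ne y)&\le
2\exp\left(-\frac{n(1-2q')^2\ip{\x}{\bmu}^2}
{64(\ip{\x}{\bmu}^2+\|\bS^{1/2}\x\|^2)}\right)+\Delta,\label{eq:old1}\\
\err(\hth_1)&\le
2\exp\left(-\frac{n(1-2q')^2\gamma^4}{64(\gamma^4+2\lmax^2d)}\right)
+2e^{-d/8}+\Delta,\label{eq:old2}
\end{align}
where $q'=\exp(-\frac{n\eps\gamma^2}{40\lmax})$,
$p'=(1+\frac{3\gamma^4}{8\lmax^2nd})p$, and
\[
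\Delta=4e^{-n\eps^2/32}+\frac n2e^{d/n}
\left(\exp\left(-\frac{(1-2p')n\gamma^4}{8\lmax^2d}\right)+e^{-d/16}\right).
\]
We have $(1-2q')^2\le1$ and $\frac n2e^{d/n}\ge\frac{n+d}2\ge4$. Hence
\eqref{eq:new1} and \eqref{eq:new2} imply \eqref{eq:old1} and \eqref{eq:old2} term
by term. For $N\ge2$ and bounded $\lmax/\lmin$, our added hypothesis
\eqref{eq:extra} follows from $n\ge C_1N\log N$ with $C_1$ large. The next result
shows that it cannot be dropped.

\begin{theorem}[\textbf{Counterexample}]\label{thm:counter}
Let $u\equiv1$, $\gamma=1$, $\bS=\I_d-\bmu\bmu^{\mathsf T}$,
$d=\lceil\sqrt n\rceil$ and $\eps=s\sqrt{d/n}$, where $s=s_n$ satisfies
$1\le s\le\sqrt{(\log n)/360}$. For all large $n$, the three hypotheses stated
before \eqref{eq:old1} hold. The right side of \eqref{eq:old2}, and the average
over $\x$ of the right side of \eqref{eq:old1}, are at most $\exp(-n^{1/4}/9)$.
However,
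\[
\err(\hth_1)\ge\tfrac16\exp\big(-144e^{72s^2}\big)\ge\tfrac16\exp(-144n^{1/5}).
\]
\end{theorem}
The proof is in Appendix~\ref{app:counter}. For $s=1$, the asserted bounds tend to
zero while the error stays bounded away from zero. The choice $s^2=(\log n)/360$
shows that \eqref{eq:extra} is sharp up to its constant.

The faulty step is in the proof of Lemma F.1 of \citet{das}. There the expectation
of a product over all pairs $i\ne j$ is split into a product of expectations,
although the factors are dependent. This is what puts $1-2p'$ in the exponent of
$\Delta$ instead of a quantity of order $(1-2p)^2$.

\section{Conclusion}
The benefit of retraining in this model follows from one estimate on the
probability of each possible set of wrong predictions. We have not optimized the
constants. The argument uses Gaussian features and the averaging form of the
classifier, and it would be interesting to relax either assumption. We have not
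treated the consensus-based variant that \citet{das} study empirically.

\begin{thebibliography}{9}
\bibitem[Bayati and Montanari(2011)]{bay}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with
applications to compressed sensing. \emph{IEEE Transactions on Information Theory},
57(2):764--785, 2011.

\bibitem[Das et~al.(2025)]{das}
R.~Das, I.~S. Dhillon, A.~Epasto, A.~Javanmard, J.~Mao, V.~Mirrokni, S.~Sanghavi,
and P.~Zhong. Retraining with predicted hard labels provably increases model
accuracy. In \emph{ICML}, PMLR 267:12509--12538, 2025. arXiv:2406.11206.

\bibitem[Dwork et~al.(2015)]{dwork}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.

\bibitem[Esposito et~al.(2019)]{esp}
A.~R. Esposito, M.~Gastpar, and I.~Issa. Generalization error bounds via R\'enyi-,
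$f$-divergences and maximal leakage. arXiv:1912.01439, 2019.

\bibitem[Javanmard et~al.(2025)]{jav}
A.~Javanmard, R.~Das, A.~Epasto, and V.~Mirrokni. Self-boost via optimal
retraining: An analysis via approximate message passing. In \emph{NeurIPS}, 2025.
arXiv:2505.15195.

\bibitem[Lu and Zhou(2016)]{lu}
Y.~Lu and H.~H. Zhou. Statistical and computational guarantees of Lloyd's
algorithm and its variants. arXiv:1612.02099, 2016.

\bibitem[Takanami et~al.(2025)]{tak}
K.~Takanami, T.~Takahashi, and A.~Sakata. The effect of optimal self-distillation
in noisy Gaussian mixture model. arXiv:2501.16226, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\noindent\textbf{Conventions for all proofs.} Dividing the features by
$\sqrt{\lmax}$ changes neither the predictions nor the statements, so we assume
$\lmax=1$. Put
\[
f=\tr\bS^2,\qquad\tau=\sqrt n\,\eps\gamma^2,\qquad D=\max\{f,\tau\},
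\qquad\text{so that}\quad k=\tau^2/D\le\tau\le D.
\]
Let $a_i=1+u_i\ge1$ and $\xi_i=y_i\hy_i$, and let $\cF$ be the $\sigma$-algebra
generated by all the $a_i$ and $\xi_i$. Renaming $y_i\z_i$ as $\z_i$, we have
$y_i\x_i=a_i\bmu+\bS^{1/2}\z_i$, where the $\z_i$ are i.i.d.\ standard Gaussian
vectors independent of $\cF$. A set as a subscript on $a$, $\xi$ or $\z$ denotes a
sum; for example, $a_S=\sum_{i\in S}a_i$. Let $W=\{i:\ty_i\ne y_i\}$. Then
\begin{align*}
\hth_0&=\beta\bmu+\frac{\bS^{1/2}\g}{\sqrt n},&
\beta&:=\frac1n\sum_i\xi_ia_i,&
\g&:=\frac1{\sqrt n}\sum_i\xi_i\z_i,\\
\hth_1&=b\bmu+\frac{\bS^{1/2}\h_W}{\sqrt n},&
b&:=\frac{a_{[n]}-2a_W}{n},&
\h_S&:=\frac{\z_{[n]}-2\z_S}{\sqrt n}.
\end{align*}
The vector $\g$ is standard Gaussian and independent of $\cF$. So is $\h_S$, for
each \emph{fixed} $S\subseteq[n]$. Write $a=1+u$ for the test point. Integrating
out its Gaussian part gives
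\begin{equation}\label{eq:err}
\err(\hth_0)=\E\,\Phi\left(-\frac{a\beta\sqrt n\,\gamma^2}{\|\bS\g\|}\right),
\qquad
\err(\hth_1)=\E\,\Phi\left(-\frac{ab\sqrt n\,\gamma^2}{\|\bS\h_W\|}\right).
\tag{$*$}
\end{equation}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}
Since $\E a\le2$, $\E a^2\le5$ and $\E\xi_i=\eps$, we have
$\E\beta^2\le5/n+4\eps^2\le9\eps^2$. Hence $\E[a|\beta|]\le6\eps$. The function
$t\mapsto\Phi(-t)$ is decreasing, and it is convex on $[0,\infty)$. Replace $\beta$
by $|\beta|$ in \eqref{eq:err} and apply Jensen's inequality given $\g$ to obtain
\[
\err(\hth_0)\ge\E\,\Phi\left(-\frac{6\tau}{\|\bS\g\|}\right)
\ge\Phi\big(-\sqrt{72k}\big)\;\prob\big(\|\bS\g\|^2\ge D/2\big).
\]
If $D=f$, the last probability is at least $\frac1{12}$ by Paley--Zygmund, because
$\|\bS\g\|^2$ has mean $f$ and second moment $f^2+2\tr\bS^4\le3f^2$. Otherwise
$D=\tau=k$. Keeping only the coordinate of $\g$ along a top eigenvector of $\bS$
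then shows that the probability is at least $2\Phi(-\sqrt{k/2})$. By
\eqref{eq:Phi}, in both cases
$\err(\hth_0)\ge\frac13e^{-72k}\cdot\frac1{12}e^{-k}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two lemmas, which are proved at the end of this section. The first records
two routine Chernoff bounds. The second compares $\h_W$ with a standard Gaussian
vector.

\begin{lemma}\label{lem:tails}
\textup{(i)} $\prob(\beta<\eps/2)\le e^{-n\eps^2/32}$.
\textup{(ii)} If $\M$ is symmetric with eigenvalues in $[0,1]$ and
$R\ge\frac85\tr\M$, then $\prob(\ip{\g}{\M\g}>R)\le e^{-R/25}$.
\end{lemma}

\begin{lemma}\label{lem:key}
Suppose that $n\eps\gamma^2\ge4d$, $R\ge\frac85f$ and $L:=\tau^2/(400R)\ge2$. Then
for every Borel set $B\subseteq\reals^d$,
\[
\prob\big(b<\tfrac12\ \text{ or }\ \h_W\in B\big)
\le\exp(ne^{-L})\sqrt{\prob(\g\in B)}+\delta,
\]
where $\delta:=2e^{-n\eps^2/32}+e^{-n\eps\gamma^2/64}+e^{-R/25}$.
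\end{lemma}

By taking $C$ large, we may assume that $k$ exceeds any given absolute constant.
From \eqref{eq:side} we get $n\ge n\eps^2\ge2560k$, and so
$n\eps\gamma^2=\tau\sqrt n\ge5120k$. Apply Lemma~\ref{lem:key} with
\[
R=2000D,\qquad B=\{\h:\|\bS\h\|^2>T\},\qquad
T:=\frac{n\gamma^4}{640k}=\frac{D}{640\eps^2}\ge8000D.
\]
Then $\delta\le4e^{-80k}$ and $L=k/(8\cdot10^5)$. For large $C$, the hypothesis
$k\ge C\log(2+\gamma^{-2})$ gives $L\ge2$, $e^{L/2}\ge64000k$ and
$e^{L/2}\ge\gamma^{-4}$. The last two inequalities imply $ne^{-L}\le T/100$. Also,
$\prob(\g\in B)\le e^{-T/25}$ by Lemma~\ref{lem:tails}(ii). Therefore
\[
\prob\big(b<\tfrac12\ \text{ or }\ \|\bS\h_W\|^2>T\big)
\le e^{T/100-T/50}+4e^{-80k}\le5e^{-80k}.
\]
Outside this event, the integrand for $\err(\hth_1)$ in \eqref{eq:err} is at most
$\Phi(-\sqrt{160k})\le e^{-80k}$. Together with Theorem~\ref{thm:init}, this gives
$\err(\hth_1)\le6e^{-80k}<\frac1{36}e^{-73k}\le\err(\hth_0)$. \qed

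\subsection{Proof of Lemma~\ref{lem:tails}}
(i) Let $t=\eps/8\le\frac18$. Then
\begin{align*}
\E[e^{-t\xi_ia_i}\mid u_i]&=\cosh(t+tu_i)-8t\sinh(t+tu_i)\\
&=(\cosh t-8t\sinh t)\cosh(tu_i)+(\sinh t-8t\cosh t)\sinh(tu_i)\\
&\le(1-7t^2)\cosh(tu_i),
\end{align*}
because $\cosh t\le1+t^2$ and $t\le\sinh t\le t\cosh t$. Since
$\E u_i^{2j}\le(2j)^j\le(2j)!$, we have $\E\cosh(tu_i)\le1/(1-t^2)$. Hence
$\E e^{-t\xi_ia_i}\le1-6t^2$, and Markov's inequality gives
$\prob(\beta<4t)\le e^{4nt^2-6nt^2}=e^{-n\eps^2/32}$.

(ii) By convexity, $1-\frac38m\ge(\frac58)^m$ for $m\in[0,1]$. If $m_j$ are the
eigenvalues of $\M$, then
\[
\E e^{\frac3{16}\ip{\g}{\M\g}}=\prod_j\big(1-\tfrac38m_j\big)^{-1/2}
\le(8/5)^{\tr\M/2}\le(8/5)^{5R/16}.
\]
Markov's inequality finishes the proof, since
$\frac3{16}-\frac5{16}\log\frac85>\frac1{25}$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
Consider the event
\[
\event=\big\{\beta\ge\eps/2,\quad\ip{\g}{\bS\g}\le\tfrac25n\eps\gamma^2,\quad
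\|\bS\g\|^2\le R\big\},
\]
which is determined by $\cF$ and $\g$. Since
$\frac25n\eps\gamma^2\ge\frac85d\ge\frac85\tr\bS$, Lemma~\ref{lem:tails} gives
$\prob(\event^c)\le\delta-e^{-n\eps^2/32}$.

\medskip\noindent\textbf{One set.} Fix a nonempty $S\subseteq[n]$ and put
$\w=\z_S-\xi_S\g/\sqrt n$. Given $\cF$, the vectors $\w$ and $\g$ are centered,
jointly Gaussian and uncorrelated, hence independent. The covariance of $\w$ is
$(|S|-\xi_S^2/n)\I_d$. If $W=S$, then
\[
0\ge\sum_{i\in S}\ip{y_i\x_i}{\hth_0}
=a_S\beta\gamma^2+\frac{\xi_S}n\ip{\g}{\bS\g}+\frac{\ip{\w}{\bS\g}}{\sqrt n}.
\]
Note that $|\xi_S|\le|S|\le a_S$. On $\event$, the first two terms therefore add up
to at least $(\frac12-\frac25)a_S\eps\gamma^2$. Given $\cF$ and $\g$, the third
term is a centered Gaussian, and on $\event$ its variance is at most $a_SR/n$. So
\begin{equation}\label{eq:oneset}
\prob(\event,\,W=S\mid\cF)\le
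\exp\left(-\frac{(a_S\eps\gamma^2/10)^2}{2a_SR/n}\right)
=e^{-2La_S}\le e^{-2L|S|}.
\end{equation}
For $S=\emptyset$, the bound $e^{-2La_S}=1$ is trivial.

\medskip\noindent\textbf{All sets.} Each $\h_S$ has the law of $\g$. By
Cauchy--Schwarz and \eqref{eq:oneset},
\begin{align*}
\prob(\event,\,\h_W\in B)&=\sum_S\prob(\event,\,W=S,\,\h_S\in B)
\le\sum_S\sqrt{\prob(\event,\,W=S)\,\prob(\h_S\in B)}\\
&\le(1+e^{-L})^n\sqrt{\prob(\g\in B)}\le\exp(ne^{-L})\sqrt{\prob(\g\in B)}.
\end{align*}
Finally, $b<\frac12$ forces $a_W>n/4$, because $a_{[n]}\ge n$. Summing
\eqref{eq:oneset} over the sets with $a_S>n/4$ and taking expectations gives
\[
\prob(\event,\,b<\tfrac12)\le2^ne^{-Ln/2}\le(2/e)^n\le e^{-n\eps^2/32}.
\]
Adding these two bounds to $\prob(\event^c)$ proves the lemma. \qed

\section{Proof of Corollary~\ref{cor:das}}\label{app:das}
We check the hypotheses of Theorem~\ref{thm:main}. In our normalization, $\lmin$
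is bounded away from zero and $\tau^2=\lmin^2nd/N$. Using $f\le d$ and
$d\ge n/(C_2N)$, we get
\[
k\ge\min\{\lmin^2,\ \lmin/\sqrt{C_2}\}\,\frac nN\ge c\,C_1\log N,
\]
where $c>0$ depends only on $C_2$ and the bound on $\lmax/\lmin$. Also,
$f\ge\lmin^2d/2$.

In case (i), $N\to\infty$. So $k\to\infty$, while $\log(2+\gamma^{-2})$ stays
bounded. Both $f/\gamma^4$ and $n\eps\gamma^2/d=(n/N)\lmin^2/(\eps\gamma^2)$ tend
to infinity, which gives \eqref{eq:side}.

In case (ii), \eqref{eq:side} is immediate. We have $N\ge5120$, and
$N\ge\gamma^{-4}$ for large $d$. Thus $2+\gamma^{-2}\le2+\sqrt N\le N$, and it
suffices to take $C_1\ge C/c$. \qed

\section{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
Apply Lemma~\ref{lem:key} with $R=\frac85d$. By \eqref{eq:extra},
$L=\tau^2/(640d)\ge\log(8n)>2$. Hence $\exp(ne^{-L})\le e^{1/8}<\sqrt2$. Also,
$\delta\le2e^{-n\eps^2/32}+2e^{-d/16}$. If $b\ge\frac12$ and $\hth_1$
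misclassifies $\x$, then $\h_W$ lies in the set
\[
B=\big\{\h:\ y\ip{\bS^{1/2}\x}{\h}\le-\tfrac12\sqrt n\,y\ip{\x}{\bmu}\big\}.
\]
By \eqref{eq:Phi},
$\prob(\g\in B)\le\frac12\exp\big(-n\ip{\x}{\bmu}^2/(8\|\bS^{1/2}\x\|^2)\big)$.
This proves \eqref{eq:new1}.

A random test point always has $\ip{\x}{\bmu}^2\ge\gamma^4$. By
Lemma~\ref{lem:tails}(ii), it has $\|\bS^{1/2}\x\|^2=\|\bS\z\|^2\le\frac85d$ except
with probability at most $e^{-d/16}$. Averaging \eqref{eq:new1} over the test
point gives \eqref{eq:new2}. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\textbf{The asserted bounds.} The constant $u\equiv1$ has $\|u\|_{\psi_2}=1$. The
three hypotheses hold for large $n$, since $d\to\infty$ and
$n\eps/d=s\sqrt{n/d}\ge(1-o(1))n^{1/4}$. We have $q'\to0$, $n\eps^2\ge d$ and
$1-2p'=\eps-O(1/(nd))$. So the term of $\Delta$ that involves $p'$ is at most
$\exp(-(\frac18-o(1))n^{1/4})$, and all other terms of \eqref{eq:old2} are
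$e^{-\Omega(\sqrt n)}$. The average of the first term of \eqref{eq:old1} is also
$e^{-\Omega(\sqrt n)}$, because $\ip{\x}{\bmu}^2=4$ and
$\prob(\|\bS^{1/2}\x\|^2>\frac85d)\le e^{-d/16}$.

\medskip\noindent\textbf{The true error.} We show that the wrong labels pull
$\hth_1$ toward the noise direction $\vb=\bS\g/\|\bS\g\|$ of $\hth_0$. Below,
``w.h.p.''\ means with probability tending to one. Put $t_i=\ip{\z_i}{\vb}$. Then
\[
\ip{y_i\x_i}{\hth_0}=\frac{\|\bS\g\|}{\sqrt n}(r+t_i),\qquad
r:=\frac{2\beta\sqrt n}{\|\bS\g\|}.
\]
By Chebyshev's inequality, $\beta/\eps\to2$ and $\|\bS\g\|^2/d\to1$ in
probability, so $0<r<5s$ w.h.p. In that case, $W$ contains every $i$ with
$t_i<-5s$, and no $i$ with $t_i\ge0$. Since $\bS\vb=\vb$ and $5s\ge1$, it follows
that
\begin{equation}\label{eq:pull}
\frac{\|\bS\h_W\|}{\sqrt n}\ge\frac{\ip{\h_W}{\vb}}{\sqrt n}
=\frac1n\sum_it_i+\frac2n\sum_{i\in W}|t_i|
\ge-\frac{\|\z_{[n]}\|}n+\frac2n\,\#\{i:t_i<-5s\}.
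\end{equation}

To bound the count, take a fresh standard Gaussian vector $\g'$ and set
$\z_i'=\z_i+\xi_i(\g'-\g)/\sqrt n$. Given $\cF$, the family of residuals
$\z_i-\xi_i\g/\sqrt n$ is independent of $\g$. Hence the $\z_i'$ are i.i.d.\
standard Gaussian vectors independent of $\g$, and the numbers
$t_i'=\ip{\z_i'}{\vb}$ are i.i.d.\ standard normal. W.h.p.,
$\max_i|t_i-t_i'|\le\|\g-\g'\|/\sqrt n\le1\le s$. The count in \eqref{eq:pull} is
then at least $\#\{i:t_i'<-6s\}$, which is binomial with parameters $n$ and
\[
\eta:=\Phi(-6s)\ge\tfrac13e^{-36s^2}\ge\tfrac13n^{-1/10}.
\]
W.h.p.\ this binomial variable is at least $\frac34n\eta$. Also,
$\|\z_{[n]}\|/n\le\eta/2$ w.h.p., because its mean square is $d/n=o(\eta^2)$.
So for large $n$, \eqref{eq:pull} gives $\|\bS\h_W\|/\sqrt n\ge\eta$ with
probability at least $\frac12$. Since $a=2$ and $b\le2$, \eqref{eq:err} and
\eqref{eq:Phi} yield
$\err(\hth_1)\ge\frac12\Phi(-4/\eta)\ge\frac16\exp(-144e^{72s^2})$. \qed

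\end{document}
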